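# Exact Upper Bounds on Long Binary Single Deletion Codes Whose VT-Weights Span a Bounded Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is not known whether the Varshamov–Tenengolts (VT) code is a largest binary single deletion code, and the best general upper bound exceeds its size by $O(1.48208^n)$. We prove a bound with no error term for codes with restricted VT-weights. Fix $K$ and let the block length $n$ be sufficiently large in terms of $K$. For every $V$, a single deletion code whose VT-weights lie in $[V-K(n+1),V]$ is no larger than the part of a VT code lying in this interval. No (2019) split the optimality conjecture into inequalities indexed by $k$ and proved a case with $k=1$. Our bound gives these inequalities for every fixed $k$ and all sufficiently large $n$. The threshold on $n$ is not explicit, and we do not improve the bound for unrestricted codes.

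**Keywords:** deletion channel; Hall's theorem; maximum independent set; Varshamov–Tenengolts code

## 1. Introduction

A deletion channel drops a symbol without telling the receiver where. Even for one deletion and a binary alphabet, the largest size $A(n)$ of a code of length $n$ is unknown. Levenshtein [1] showed that the Varshamov–Tenengolts codes [2] correct a single deletion, and it is conjectured that $A(n)=|VT_0(n)|$ for all $n$. Sloane [3] surveys the problem.

For general $n$, the best upper bounds come from Linear Programming (LP). Kulkarni and Kiyavash [4] proved $A(n)\le (2^n-2)/(n-1)$. This was refined by Fazeli, Vardy and Yaakobi [5] and by Cullina and Kiyavash [6]. Recently, Chee, Vu and Vu [7] proved $A(n)-|VT_0(n)|=O(1.48208^n)$. They also showed that the LP value exceeds $|VT_0(n)|$ by $\Omega(1.452036^n/n)$, so this relaxation cannot give the exact answer for large $n$.

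For small $n$, No [8] obtained $A(11)\le173$ and $A(12)\le 320$ by mixed integer programming, and Nakasho et al. [9] proved $A(11)=172$. No also showed that the conjecture is equivalent to a family of exact bounds. These concern codes whose VT-weights are at most $k(n+1)$ or, for odd $n$, at most $k(n+1)+(n+1)/2$. His only upper bound for general $n$ [8, Theorem 2] establishes the first of these for $k=1$. He checked some cases with $k\le4$ and $n\le16$ by computer. We know of no earlier proof for infinitely many $n$ with any $k\ge2$.

In this paper, we extend No's theorem in two ways, for sufficiently large $n$. The interval of allowed VT-weights may span any fixed number $K$ of periods $n+1$, and it may be placed anywhere. A suitably placed interval contains $\Omega(2^n/\sqrt n)$ words, and we determine the size of the largest code among them exactly. It follows that some subcode of $VT_0(n)$, with at most a fraction $1/K$ of its words, lies in no code larger than $VT_0(n)$. The full conjecture needs $K$ of order $n$ and remains open.

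Section 2 collects known facts, and Section 3 states the main theorem with its consequences. Section 4 proves the theorem, and Section 5 concludes.

### Notation

We write $N=n+1$. The VT-weight of a binary word $x$ is $v(x)=\sum_k kx_k$, and $S_{n,i}=\{x\in\{0,1\}^n:v(x)=i\}$ for every integer $i$. The number of runs of $x$ is $r(x)$. The deletion ball $\mathcal B_D(x)$ is the set of words obtained by deleting one symbol of $x$.

## 2. Preliminaries

### 2.1. Single Deletion Codes

A *code* is a subset of $\{0,1\}^n$ whose deletion balls are pairwise disjoint. Two deletions from $x$ give the same word exactly when they are made in the same run, so $|\mathcal B_D(x)|=r(x)$.

**Lemma 1** ([1]; see also [8, Lemma 1])**.** *For every $u\in\{0,1\}^{n+1}$, a code contains at most one word of $\mathcal B_D(u)$.*

### 2.2. Varshamov–Tenengolts Codes

Let $VT_a(n)=\{x\in\{0,1\}^n:v(x)\equiv a \pmod N\}$. In a word of length $n$, the *index* of a 0 is the number of ones to its right. The index of a 1 is $n$ minus the number of zeros to its right, which equals its position plus the number of ones to its right. Deleting a symbol of index $i$ lowers the VT-weight by $i$. The next fact underlies Levenshtein's decoder.

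**Lemma 2** ([1,3])**.** *Let $y\in\{0,1\}^{n-1}$ have $w$ ones. For each $0\le i\le n$, exactly one word arises from $y$ by inserting a symbol of index $i$. The inserted symbol is 0 if $i\le w$, and 1 otherwise.*

Fix $a$. Each $y\in\{0,1\}^{n-1}$ then lies in the deletion ball of exactly one word of $VT_a(n)$, which we call its *owner*. The VT-weight of the owner is the least integer that is at least $v(y)$ and congruent to $a$ modulo $N$.

### 2.3. Matching Approach

For a code $\mathcal C$, let $\Gamma(\mathcal C)$ be the set of owners of the words in the deletion balls of its codewords. For integers $V\equiv a\pmod N$ and $K\ge1$, define the *band*
$$W(V,K)=\{x\in\{0,1\}^n: V-KN\le v(x)\le V\}.$$
If $\mathcal C\subset W(V,K)$, then $\Gamma(\mathcal C)\subset VT_a(n)\cap W(V,K)$. So it suffices to prove the Hall-type inequality $|\Gamma(\mathcal C)|\ge|\mathcal C|$.

Complementing all bits replaces $v$ by $n(n+1)/2-v$. It maps bands to bands with the same $K$, and owners to owners for the corresponding residue. We use this symmetry twice.

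## 3. Exact Upper Bounds on Bands

### 3.1. Main Results

**Theorem 1.** *For every $K\ge1$ there is $n_0(K)$ such that the following holds for all $n\ge n_0(K)$ and all integers $V$. Every single deletion code $\mathcal C\subset W(V,K)$ satisfies $|\Gamma(\mathcal C)|\ge|\mathcal C|$, where owners are taken in $VT_a(n)$ with $a\equiv V\pmod N$. Consequently,*
$$|\mathcal C|\le |S_{n,V}|+|S_{n,V-N}|+\cdots+|S_{n,V-KN}|,$$
*and $VT_a(n)\cap W(V,K)$ attains this bound.*

The VT-weight of a uniformly random word has standard deviation $O(n^{3/2})$. By Chebyshev's inequality, some band therefore contains $\Omega(2^n/\sqrt n)$ words.

Taking $K=k+1$ and $V=kN$ or $V=kN+N/2$ gives the inequalities of [8, Conjecture 1] for fixed $k$.

**Corollary 1.** *Let $k\ge0$ and $n\ge n_0(k+1)$. For a single deletion code $\mathcal C$ of length $n$, put $\mathcal C_i=\mathcal C\cap S_{n,i}$. Then*
$$\sum_{i\le kN}|\mathcal C_i|\le\sum_{t=0}^k|S_{n,tN}|,$$
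*and, if $n$ is odd,*
$$\sum_{i\le kN+N/2}|\mathcal C_i|\le\sum_{t=0}^k|S_{n,tN+N/2}|.$$

The next consequence concerns codes that are not confined to a band. The idea of exchanging part of a VT code follows [8, Lemma 3].

**Corollary 2.** *Let $n\ge n_0(K)$, and let $\mathcal C$ be a single deletion code of length $n$. Suppose that among any $K$ consecutive integers there is a $t$ with $S_{n,a+tN}\subset\mathcal C$. Then $|\mathcal C|\le|VT_a(n)|$. In particular, $VT_0(n)$ has a subcode of size at most $|VT_0(n)|/K$ that lies in no code larger than $VT_0(n)$.*

**Proof.** Let $X=\mathcal C\setminus VT_a(n)$. Since $\mathcal C$ is a code, $\Gamma(X)$ is disjoint from $\mathcal C$. Cut $X$ into parts at the VT-weights $a+tN$ for which $S_{n,a+tN}\subset\mathcal C$. Each part lies in a band to which Theorem 1 applies. Its owners have VT-weights strictly between the two cuts, so different parts have disjoint sets of owners. Hence $|\Gamma(X)|\ge|X|$, and
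$$|\mathcal C|\le|X|+|VT_a(n)|-|\Gamma(X)|\le|VT_a(n)|.$$
For the last assertion, take the smallest of the $K$ sets $\bigcup_{t\equiv b \pmod K}S_{n,tN}$. □

### 3.2. Special Case of $K=1$

Here no condition on $n$ is needed. The case $V=N$ is [8, Theorem 2], whose proof also appends a bit to a VT codeword.

**Proposition 1.** *For $K=1$, the conclusion of Theorem 1 holds for all $n$ and $V$.*

**Proof.** Map $x\in\mathcal C$ to the owner $c$ of the word obtained by deleting its last symbol. If $x\in VT_a(n)$, then $c=x$. Otherwise, either $x$ ends in 0 and $v(c)=V$, or $x$ ends in 1 and $v(c)=V-N$. Thus all preimages of $c$ lie in $\mathcal B_D(c0)$ when $v(c)=V$, and in $\mathcal B_D(c1)$ when $v(c)=V-N$. The map is injective by Lemma 1. □

## 4. Proof of the Main Theorem

We first show that a minimal counterexample has a substantial number of words with few runs. We then show, by comparing several matchings, that such words are negligible.

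### 4.1. A Minimal Counterexample

Fix $K$, and suppose that Theorem 1 fails for infinitely many $n$. For each such $n$, choose $V$ and a code $X\subset W(V,K)$ that is minimal under inclusion subject to $|\Gamma(X)|<|X|$. Put $O=\Gamma(X)$. A word of $X\cap VT_a(n)$ would be its own only owner and would not be an owner for any other word of $X$. By minimality there is no such word, so $X\cap O=\emptyset$.

Form a bipartite graph on $Z=X\cup O$ by joining $x\in X$ and $c\in O$ when their deletion balls meet. It has the following properties.

- It is connected, by minimality.
- A vertex $z$ has at most $r(z)$ neighbors, because $X$ and $O$ are codes.
- Adjacent vertices differ by at most 2 in their numbers of runs.
- It has a matching that covers $O$ and all but one vertex of $X$. Indeed, Hall's theorem [10] applies to $X$ with any one vertex removed, and $|O|\le|X|-1$.

Call a word *free* if it lies in the deletion ball of a word of $O$ but of no word of $X$. Let $F$ be the set of free words.

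### 4.2. Counting Free Words

The next proof uses the weight $1/r$ of [4], with a correction for runs of length one. Such a correction appears in [5], and finer weights appear in [6,7].

**Lemma 3.** *There is an absolute constant $\kappa_0$ such that $\sum_{y\in F}1/r(y)\le\kappa_0\sum_{z\in Z}1/r(z)^2$.*

**Proof.** Let $\sigma(y)$ be the number of runs of length one in $y$. Put
$$\omega(y)=\frac1{r(y)}-\frac{2\sigma(y)}{r(y)^3}$$
if $r(y)\ge4$, and $\omega(y)=1/r(y)$ otherwise. Then $\omega(y)\ge 1/(2r(y))$.

Let $z$ have $r\ge10$ runs, $\sigma$ of them of length one. A deletion changes $\sigma$ by at most 3. It lowers $r$ by 2 in an interior run of length one, by 1 in an end run of length one, and by 0 otherwise. Hence
$$\sum_{y\in\mathcal B_D(z)}\omega(y)=\frac{r-\sigma}{r}+\frac{\sigma}{r-2}-\frac{2\sigma}{r^2}+O(r^{-2})=1+O(r^{-2}).$$
The final estimate holds trivially for $r<10$.

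The balls of $O$ are disjoint, and their union is partitioned by $F$ and the balls of $X$. Therefore
$$\sum_{y\in F}\omega(y)=|O|-|X|+O\Big(\sum_{z\in Z}r(z)^{-2}\Big).$$
The lemma follows because $|O|<|X|$. □

The bounded width of the band gives an inequality in the other direction.

**Lemma 4.** *There is $\kappa_1=\kappa_1(K)$ such that, for large $n$, $\sum_{z\in Z}1/r(z)\le\kappa_1\sum_{y\in F}1/r(y)$.*

**Proof.** A *step of depth $H$* from $z\in Z$ deletes one of the last $H$ symbols of $z$, obtaining a word $y$ that is not free. It then moves to the neighbor $z'$ with $y\in\mathcal B_D(z')$.

Making both insertions in $y$ shows that $z\in\mathcal B_D(u)$, where $u$ is $z'$ with a symbol inserted in one of its last $H+1$ gaps. By Lemma 1, at most $2H+2$ vertices can step to a given $z'$.

We claim that, from any vertex, at most $L$ steps of depth $H$ lead to a word of $O$ whose ball contains a free word. Here $H$ and $L$ depend only on $K$. The claim assigns to each $z$ a free word $y$ with $r(y)\le(2L+1)r(z)$, and each $y$ is used at most $(L+1)(2H+2)^L$ times. So the claim implies the lemma.

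One step leads from $X$ to $O$, so start at $c\in O$. Among the last $4K+6$ symbols of $c$, one value occurs at least $2K+3$ times. By complementation, assume that it is 0. Let $a_1\le a_2\le\cdots$ be the indices of the zeros of the current word $c$, read from the right. We keep a counter $M$, initially $2K+3$, and put $A=a_1+\cdots+a_M$. Initially $A\le M^2$. We will see that $M\ge3$ throughout and that $A$ stays bounded in terms of $K$. We take $n$ large compared with this bound.

A *round* begins by deleting the second last zero of $c$. If the result is free, we stop. Otherwise we step to some $x\in X$, obtained by inserting a symbol of index $i\ne a_2$. Thus $v(x)=v(c)+i-a_2$. We then step to a word $c'\in O$ as follows.

1. If $i<a_2$, delete a zero of index $a_3$. Then $v(c')=v(c)$, and the symbol inserted to form $c'$ has index $a_2+a_3-i$.
2. If $a_2<i\le a_1+a_2$, delete the last zero, whose index is $a_1$. Then $v(c')=v(c)$, and a zero of index $a_1+a_2-i<a_1$ is inserted.
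3. If $i>a_1+a_2$, delete the zero that was last in $c$. Its index in $x$ is $a_1$, unless a 1 was inserted to its right, in which case the index is $a_1+1$ and $i=n$. Either way the result has VT-weight greater than $v(c)$, so $v(c')=v(c)+N$.

In Cases 1 and 2, two of the indices $a_1,a_2,a_3$ are replaced by two indices with the same sum. The larger new index may belong to a 1 instead of a 0. That 1 then has at least $n-A$ zeros to its right, all of smaller index, so the $M$ smallest indices are the same as if a zero of that index had been added. Hence $A$ does not increase, and $(a_1,a_2)$ decreases lexicographically. At most $(A+1)^2$ such rounds can occur in a row.

In Case 3, we replace $M$ by $M-2$. Only two zeros were deleted and two symbols inserted, so the new $A$ is at most $M(A+2)$. This case occurs at most $K$ times, because $O\subset W(V,K)$.

Thus $M\ge3$ throughout, and $A$, the depths and the number of rounds are bounded in terms of $K$. The process must therefore stop, which proves the claim. □

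Put $R_0=\lceil2\kappa_0\kappa_1\rceil$, and let $m$ be the number of vertices with at most $R_0$ runs. By Lemmas 3 and 4,
$$\sum_{z\in Z}\frac1{r(z)}\le\kappa_0\kappa_1\sum_{z\in Z}\frac1{r(z)^2}\le\kappa_0\kappa_1m+\frac12\sum_{z\in Z}\frac1{r(z)}.$$
Hence $m\ge1$ and
$$\sum_{z\in Z}\frac1{r(z)}\le R_0m.\tag{1}$$

### 4.3. Long Runs

Given $\Lambda\ge10$, call a run *long* if its length is at least $\Lambda$. If a word has a long run, its *type* is the symbol of its last long run, and its *tail* is the part after that run. A word is *clean* if it has a long run and has no run of length in $[\Lambda/3,3\Lambda]$.

For clean $x\in X$, let $\alpha(x)$ be the owner of the word obtained by deleting a symbol of the last long run of $x$.

**Lemma 5.** *Every neighbor of a clean vertex has a long run and has the same type as that vertex. The map $\alpha$ is injective, and the tail of $x$ is a subsequence of the tail of $\alpha(x)$.*

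**Proof.** Apply one deletion and one insertion to a clean word. A resulting run that contains no symbol of an original long run has length less than $2\Lambda/3+1<\Lambda$. The last long run loses at most one symbol and is cut into at most two pieces, one of which is long. So the last long run of the new word contains a symbol of the last long run of the old word. This proves the first assertion.

In passing from $x$ to $\alpha(x)$ no runs merge, which gives the assertion about tails. Finally, let $u$ be obtained by lengthening the last long run of $\alpha(x)$ by one. Then $x\in\mathcal B_D(u)$, so $\alpha(x)$ determines $x$ by Lemma 1. □

**Lemma 6.** *We have $m\to\infty$ as $n\to\infty$.*

**Proof.** Suppose that $m$ is bounded along a subsequence. The graph is connected, it has a vertex with at most $R_0$ runs, and $r$ changes by at most 2 along an edge. Since the harmonic series diverges, (1) shows that $r$ is bounded on $Z$. By (1) again, $|Z|$ is bounded.

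The words of $X$ therefore have at most $Q$ different run lengths, for some constant $Q$. For one of $\Lambda=10,10^2,\dots,10^{Q+1}$, none of these lengths lies in $[\Lambda/3,3\Lambda]$. For large $n$, every word of $X$ is then clean. Lemma 5 gives $|O|\ge|X|$, a contradiction. □

### 4.4. Negligible Sets

From now on, all sets depend on $n$. For $E\subset Z$, let $E_{\le R}$ be the set of its words with at most $R$ runs. Call $E$ *negligible* if $|E_{\le R}|=o(m)$ for every fixed $R$. "Almost every" means "all outside a negligible set".

Sets of bounded size are negligible by Lemma 6. Finite unions of negligible sets are negligible, and so is the set of neighbors of a negligible set. The set $Z$ is not negligible, by the definition of $m$.

**Lemma 7.** *After passing to a subsequence, we can choose $\Lambda=\Lambda_n\to\infty$ so that the following hold.*

1. *Almost every vertex is clean.*
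2. *A set $E\subset Z$ is negligible if, for every fixed $h$, its words with a tail of length at most $h$ form a negligible set.*

**Proof.** Let $m\,p_n(R,t)$ be the number of words in $Z_{\le R}$ that have a run of length $t$. By (1), $\sum_tp_n(R,t)\le R_0R^2$. Pass to a subsequence on which $p_n$ converges pointwise to a function $p$. Then $\sum_tp(R,t)<\infty$ for each $R$.

Let $\Lambda_n\le\sqrt n$ tend to infinity so slowly that
$$\sum_{R\le\Lambda_n}\ \sum_{t\le3\Lambda_n}|p_n(R,t)-p(R,t)|\to0.$$
For every fixed $R$ we obtain
$$\lim_{h\to\infty}\ \limsup_{n\to\infty}\sum_{h\le t\le3\Lambda_n}p_n(R,t)=0.\tag{2}$$
A word without a long run has at least $\sqrt n$ runs, so (2) gives the first assertion. A word with at most $R$ runs and a tail longer than $h$ has a run of length between $h/R$ and $\Lambda_n$. So (2) also gives the second. □

For $X'\subset X$ and $O'\subset O$, a *near-matching* from $X'$ to $O'$ is an injective map that sends almost every word of $X'$ to a neighbor in $O'$. It is *almost onto* if its image contains almost every word of $O'$.

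**Lemma 8.** *If one near-matching from $X'$ to $O'$ is almost onto, then every near-matching from $X'$ to $O'$ is almost onto.*

**Proof.** Let $b_R$ be the number of vertices $z$ with $|r(z)-R|\le2$. By (1), $\sum_{R\ge1}b_R/R\le15R_0m$.

Fix $R_1$ and $\eta>0$. Since the harmonic series diverges, there is a constant $R_2$ such that, for each $n$, some $R\in[R_1,R_2]$ has $b_R\le\eta m$. At most $b_R$ edges of a near-matching $f$ have exactly one end in $Z_{\le R}$. Hence $|O'_{\le R}\setminus\operatorname{im}f|$ differs from $|O'_{\le R}|-|X'_{\le R}|$ by at most $\eta m+o(m)$.

Apply this to an almost onto near-matching and to any other near-matching $g$. We get $|O'_{\le R_1}\setminus\operatorname{im}g|\le2\eta m+o(m)$. Since $\eta$ and $R_1$ were arbitrary, $g$ is almost onto. □

The matching of Section 4.1 covers $O$. Thus $\alpha$ is an almost onto near-matching from $X$ to $O$.

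### 4.5. Induction on the VT-Weight

For $0\le\ell\le K$, put $V_\ell=V-(K-\ell)N$. Let $O_\ell$ be the set of words of $O$ that have type 0 and VT-weight $V_\ell$, and let $O_{-1}=\emptyset$. We prove by induction that every $O_\ell$ is negligible. Fix $\ell$, and assume that $O_{\ell-1}$ is negligible.

Let $X_\ell=\alpha^{-1}(O_\ell)$. Then $\alpha$ is an almost onto near-matching from $X_\ell$ to $O_\ell$. By Lemma 5, the words of $X_\ell$ and all their neighbors have type 0.

For $x\in X_\ell$, put $j=V_\ell-v(x)$, which is nonzero. Let $\tau$ be the number of ones in the tail of $x$. The map $\alpha$ deletes a zero of index $\tau$ and inserts a symbol of index $\tau+j$. In particular, $-\tau\le j\le n$.

More generally, delete a symbol of index $i$ from $x$ and pass to the owner. If $0\le i+j\le n$, the owner lies in $O_\ell$ and arises by inserting a symbol of index $i+j$. If $i+j>n$, the owner lies in $O_{\ell-1}$. By the induction hypothesis, almost every $x\in X_\ell$ therefore satisfies
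$$i+j\le n\quad\text{for the index } i \text{ of every symbol of }x.\tag{3}$$

**Lemma 9.** *Almost every $x\in X_\ell$ has $j>0$.*

**Proof.** Let $\phi(z)$ be the length of the tail of $z$ plus the number of pairs of symbols in the tail in which a 1 precedes a 0. We show by induction on $h\ge1$ that $\{c\in O_\ell:\phi(c)=h\}$ is negligible. Since $h$ is fixed, we may assume that $\Lambda>h+1$.

It suffices to consider $c=\alpha(x)$, where $x$ satisfies (3). By Lemma 5, $\phi(x)\le h$. If the last long run of $x$ begins within the first $h+1$ positions, then $x$ is one of boundedly many words, and we discard it. Otherwise that run is preceded by a 1 at a position $p>h\ge\tau$. This 1 has index $p+\tau$. There are three cases.

1. Suppose that $j<0$. Then $\tau\ge1$, and $\alpha$ inserts a zero into the tail, so $1\le\phi(x)<h$. Delete the 1 at position $p$. The owner inserts a symbol of index $p+\tau+j\ge p>\tau$. This is either a zero with more than $\tau$ ones to its right, or a 1 further left than the deleted one. So $x$ has a neighbor in $O_\ell$ with the same tail as $x$.
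2. Suppose that $j>0$ and the tail of $x$ is nonempty. By (3), the last 1 of $x$ is followed by at least $j$ zeros. Deleting it gives a neighbor $c'\in O_\ell$ in which this 1 has moved $j$ places to the right. Then $1\le\phi(c')<\phi(x)\le h$.
3. Suppose that $j>0$ and the tail of $x$ is empty. The tail of $c$ is nonempty, so $\alpha$ inserts a 1 followed by fewer than $h$ zeros. Its index is $j$, so $j>n-h$. Then $p+j>n$, contrary to (3).

In each possible case, $x$ has a neighbor in $O_\ell$ with $1\le\phi<h$. Such words $x$, and their images $c$, form negligible sets by the induction hypothesis.

By Lemma 7, almost every word of $O_\ell$ now has an empty tail. If $j<0$, then the tail of $x$, and hence that of $\alpha(x)$, is nonempty. The lemma follows. □

Thus, for almost every $x\in X_\ell$, every deletion of a symbol of index $i$ leads to an owner in $O_\ell$ by an insertion of index $i+j>i$. In particular, a deleted 1 is reinserted $j$ zeros further to the right.

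Say that $y\in\{0,1\}^{n-1}$ has *rank $s$* if it is obtained from its owner by deleting the $s$-th last 1. A word may have several ranks.

**Lemma 10.** *Fix $s\ge1$. Suppose that, for almost every $x\in X_\ell$, a word $y_x\in\mathcal B_D(x)$ of rank $s$ has been chosen, and let $\beta(x)$ be its owner. Then $\beta$ is an almost onto near-matching from $X_\ell$ to $O_\ell$. Moreover, for almost every $x\in X_\ell$, the word $y_x$ is the only word of rank $s$ in $\mathcal B_D(x)$.*

**Proof.** The word $\beta(x)$ determines $y_x$, and $y_x$ determines $x$ because $X$ is a code. So $\beta$ is a near-matching, and it is almost onto by Lemma 8.

For almost every $x\in X_\ell$, all neighbors of $x$ therefore lie in the image of $\beta$. If $y\in\mathcal B_D(x)$ has rank $s$ and owner $\beta(x')$, then $y=y_{x'}$. This forces $x'=x$. □

A word has *property $P_s$* if it has at least $s$ ones and each of its last $s$ ones is immediately preceded by a 0.

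**Lemma 11.** *For each fixed $s\ge1$, almost every word of $X_\ell\cup O_\ell$ has property $P_s$. Moreover, for almost every $x\in X_\ell$, deleting the $s$-th last 1 of $x$ gives a word of rank $s$.*

**Proof.** We use induction on $s$, and discard negligible sets as we go.

Let $s=1$, and discard $0^n$. Deleting the last 1 of $x$ gives an owner $\beta_1(x)$ in which this 1 has moved $j\ge1$ places to the right. So the shortened word has rank 1, and $\beta_1(x)$ has property $P_1$. By Lemma 10, almost every word of $O_\ell$ has property $P_1$.

Now let $x\in X_\ell$ fail $P_1$, and discard $10^{n-1}$. Then $x$ ends in $110^d$ with $d\ge j$. Choose a zero of $x$ whose index $i$ satisfies $i+j\ge2$. If $j\ge2$, the last zero will do. If $j=1$, take any zero before the last run of ones. This is impossible only when $x=1^w0^{n-w}$ and $v(x)=V_\ell-1$. There is at most one such word, and we discard it.

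Delete the chosen zero and pass to the owner $c$. If the inserted symbol is a zero, its index is at least 2, so the last two ones remain adjacent. If it is a 1, then for almost every $x$ it is not in the last run of ones of $c$. Otherwise $\mathcal B_D(x)$ would contain a second word of rank 1, contrary to Lemma 10. So again the last two ones remain adjacent. Thus $x$ has a neighbor in $O_\ell$ that fails $P_1$, and such words $x$ form a negligible set.

Let $s\ge2$, and let $x\in X_\ell$ have property $P_{s-1}$. Define $y_x$ as follows.

- If $x$ has at least $s$ ones, delete its $s$-th last 1.
- Otherwise $x$ has exactly $s-1$ ones and begins with 0. Delete that 0, whose index is $s-1$.

In both cases the owner of $y_x$ is formed by inserting a 1, by Lemma 2. Regard this 1 as the last symbol of its run. It is then the $t$-th last 1 of the owner for some $t\le s$.

By $P_{s-1}$, the word $y_x$ differs from each word obtained by deleting one of the last $s-1$ ones of $x$. Lemma 10 and the induction hypothesis therefore exclude $t<s$ for almost every $x$. So $y_x$ has rank $s$, and its owner $\beta_s(x)$ defines an almost onto near-matching.

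It follows that almost every word of $O_\ell$ has at least $s$ ones. Since $\beta_1$ preserves the number of ones, the same holds in $X_\ell$. Hence, for almost every $x$, the word $y_x$ is obtained by deleting the $s$-th last 1. In $\beta_s(x)$ this 1 has moved across $j\ge1$ zeros and across no ones, so it is preceded by a 0. Together with $P_{s-1}$, this gives $P_s$ for almost every word of $O_\ell$.

Finally, $x$ and $\beta_1(x)$ agree up to and including their second last 1. So the $s$-th last 1 of almost every $x\in X_\ell$ is preceded by a 0, and $P_s$ holds for almost every word of $X_\ell$. □

**Proof of Theorem 1.** A word with property $P_s$ has at least $2s$ runs. Given $R$, Lemma 11 with $s>R/2$ shows that $|(O_\ell)_{\le R}|=o(m)$. So $O_\ell$ is negligible, which completes the induction on $\ell$.

The words of type 0 in $O$ thus form a negligible set. By complementation, so do the words of type 1. By Lemma 7, $O$ is negligible. Every word of $X$ has a neighbor in $O$, so $Z$ is negligible as well. This contradicts $|Z_{\le R_0}|=m$.

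Hence $|\Gamma(\mathcal C)|\ge|\mathcal C|$ for all large $n$. The stated bound follows from $\Gamma(\mathcal C)\subset VT_a(n)\cap W(V,K)$. □

## 5. Conclusions

For fixed $K$ and sufficiently large $n$, we determined the largest size of a single deletion code in any band $W(V,K)$. This proves each of No's inequalities with fixed $k$ for all large block lengths.

The passage to subsequences gives no value of $n_0(K)$ for $K\ge2$, and finding one is a natural next step. Some dependence on $K$ is necessary. If $n+1$ has an odd prime factor, then $|VT_1(n)|<|VT_0(n)|$ [3], so the bound fails for $V\equiv1 \pmod N$ once the band contains all words. It would be interesting to know how fast $K$ may grow with $n$.
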